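\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\scalar}[2]{\langle #1,\,#2\rangle}
\newcommand{\Vone}{\texttt{V1}}
\newcommand{\Vtwo}{\texttt{V2}}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{SignSVRG: convergence via a single square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main convergence theorem of Chzhen and Schechtman for SignSVRG,
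a sign method for smooth finite sums. We show that the bounds for both variants
of the method follow, with the original constants, from the expansion of one
square. The resulting inequality is linear in the gradient and in the noise
amplitude, so it can be summed and averaged as it stands. This removes the
division by the amplitude, the auxiliary convex functions and the applications
of Jensen's inequality to them. We also recover the convex guarantee, and we
explain how the published pseudo-code has to be read for the theorem to hold.
\end{abstract}

\section{Introduction}

This note gives a simpler proof of the main result of Chzhen and
Schechtman~\cite[Theorem~2]{CS23}. The result concerns the problem
\begin{equation*}
  \min_{x\in\R^d}\Big\{f(x)\triangleq\frac1n\sum_{i=1}^n f_i(x)\Big\}\enspace,
\end{equation*}
where the $f_i$ are smooth and may be non-convex.

SignSGD moves along the sign of a stochastic gradient and therefore transmits one
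bit per coordinate~\cite{BWAA18}. Taking signs introduces a bias, which can
prevent convergence~\cite{KRSJ19}. One remedy is to randomize the sign. This idea
is known in signal processing as dithering~\cite{Rob62}, and it was applied to
sign methods in~\cite{CCS20,JHH20,SR21}. With uniform noise, the mean of the sign
is proportional to the signal, provided that the amplitude of the noise dominates
the signal. The insight of~\cite{CS23} is that the SVRG estimator~\cite{JZ13}
comes with a computable amplitude of this kind, which is small near stationary
points. The resulting method is SignSVRG.

Later works combine signs with random reshuffling~\cite{QLX23}, recursive
estimators~\cite{JYYZ24,JLZ26} or adaptive amplitudes~\cite{YPL26}. They analyze
other algorithms, and the only proof of the SignSVRG theorem that we know is the
original one.

\medskip\noindent
\textbf{Contributions.} The original proof writes the progress of one step as a
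sum of fractions $\sum_j (g^j)^2/G^j$, where $g$ is the gradient and $G$ is the
amplitude. It then estimates these fractions, separately for each variant. We
never form them. If $m$ is the mean of the sign vector, all that we use is
\begin{equation*}
  \sum_{j=1}^d G^j(m^j-\lambda u^j)^2\geq 0\enspace.
\end{equation*}
The two variants correspond to two choices of the vector $u$. The theorem and the
convergence rates correspond to different choices of the number $\lambda$. The
original proof is already short, so the saving is modest in absolute terms.
Section~\ref{sec:connection} lists what is removed and what is kept.

\medskip\noindent
\textbf{Notations.} We write $\norm{\cdot}_p$ for the $\ell_p$-norm and
$\norm{\cdot}$ for $\norm{\cdot}_2$. Superscripts index coordinates. The product
$\otimes$ and the map $\sign$ act coordinate by coordinate, with $\sign(0)=0$.

\section{The core trick: a single square}

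We begin with a statement about one randomized sign. It involves no objective
function.

\begin{lemma}\label{lem:core}
Fix $G\in[0,\infty)^d$. Let $v$ be a random vector with mean $g$ such that
$|v^j|\leq G^j$ for all $j$. Let $U$ be uniform on $[-1,1]^d$ and independent of
$v$, and set $m=\E[\sign(v+G\otimes U)]$. Then $G\otimes m=g$ and, for all
$u\in\R^d$ and $\lambda\in\R$,
\begin{equation}\label{eq:key}
  \boxed{\;\scalar{g}{m}\geq 2\lambda\scalar{g}{u}-\lambda^2\scalar{G}{u\otimes u}\;}\enspace.
\end{equation}
\end{lemma}

\begin{proof}
The interval $[v^j-G^j,v^j+G^j]$ contains $0$, so
\begin{equation*}
  G^jm^j=\E\Big[\frac12\int_{v^j-G^j}^{v^j+G^j}\sign(z)\,dz\Big]=\E[v^j]=g^j\enspace.
\end{equation*}
Hence the left side of~\eqref{eq:key} minus its right side equals
$\sum_j G^j(m^j-\lambda u^j)^2\geq0$.
\end{proof}

\noindent
The identity $G\otimes m=g$ is the known unbiasedness of the randomized sign, see
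\cite{JHH20} and \cite[Eq.~(2)]{CS23}. Written as a product, it remains valid
when some $G^j$ is zero.

\section{Smoothness assumption}

Our hypothesis is that of~\cite[Assumption~2]{CS23}.

\begin{assumption}\label{ass:smooth}
The exponents $p,q\in[1,\infty]$ satisfy $1/p+1/q=1$, and $L_q>0$. Every $f_i$ is
differentiable, with
$\norm{\nabla f_i(x)-\nabla f_i(y)}_p\leq L_q\norm{x-y}_q$ for all $x,y\in\R^d$.
\end{assumption}

The average $f$ obeys the same bound. H\"older's inequality then gives the usual
descent inequality:
\begin{equation}\label{eq:descent}
  f(x+z)-f(x)-\scalar{\nabla f(x)}{z}
  =\int_0^1\scalar{\nabla f(x+\theta z)-\nabla f(x)}{z}\,d\theta
  \leq\frac{L_q}{2}\norm{z}_q^2\enspace.
\end{equation}

\section{Main results: \Vone{} and \Vtwo{} at once}

\paragraph{SignSVRG description.}
Fix $x_1\in\R^d$ and $\gamma,D>0$. At time $t$ the method holds an iterate $x_t$
and a reference point $\tilde x_t$. Both are determined by the earlier draws, and
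\begin{equation}\label{eq:radius}
  \norm{x_t-\tilde x_t}_q\leq D\enspace.
\end{equation}
Put $g_t=\nabla f(x_t)$, $h_t=\nabla f(\tilde x_t)$ and
$r_t=L_q\norm{x_t-\tilde x_t}_q$. The amplitudes of the two variants are
\begin{equation*}
  \text{\Vone:}\quad G_t^j=r_t+\norm{h_t}_p\enspace,
  \qquad\qquad
  \text{\Vtwo:}\quad G_t^j=r_t+|h_t^j|\enspace.
\end{equation*}
The method draws $i_t\in\{1,\dots,n\}$ and $U_t\in[-1,1]^d$ uniformly,
independently of each other and of the past, and sets
\begin{equation}\label{eq:step}\tag{SignSVRG}
  v_t=\nabla f_{i_t}(x_t)-\nabla f_{i_t}(\tilde x_t)+h_t,\qquad
  x_{t+1}=x_t-\gamma\sign(v_t+G_t\otimes U_t)\enspace.
\end{equation}
Any rule that maintains~\eqref{eq:radius} is allowed. For instance, start from
$\tilde x_1=x_1$ and move the reference point to $x_{t+1}$ whenever
$\norm{x_{t+1}-\tilde x_t}_q>D$. The update and the bound~\eqref{eq:radius} are
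exactly the two properties of the algorithm that the proof in~\cite{CS23} uses.
We return to its pseudo-code in Section~\ref{sec:reference}. Below, $\E_t$ is the
expectation given the draws before time $t$. All expectations are finite, since
$\norm{x_t-x_1}_\infty\leq t\gamma$.

\begin{theorem}[{\cite[Theorem~2]{CS23}}]\label{thm:main}
Under Assumption~\ref{ass:smooth}, for all $D,\gamma>0$ and $T\geq1$,
\begin{equation*}
  \frac1T\,\E\Big[\sum_{t=1}^T\frac{A_t^2}{B_t}\Big]
  \leq\frac{\E[f(x_1)-f(x_{T+1})]}{T\gamma}+\frac{L_q\gamma d^{2/q}}{2}\enspace,
\end{equation*}
where
\begin{align*}
  A_t&=\norm{\nabla f(x_t)}, & B_t&=2L_qD+\norm{\nabla f(x_t)}_p && \text{for \Vone},\\
  A_t&=\norm{\nabla f(x_t)}_1, & B_t&=2L_qdD+\norm{\nabla f(x_t)}_1 && \text{for \Vtwo}.
\end{align*}
\end{theorem}

\begin{proof}
By smoothness, $v_t$ lies in the $\ell_p$-ball with center $h_t$ and radius
$r_t\leq L_qD$, and so does its mean $\E_t[v_t]=g_t$. In particular
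$|v_t^j|\leq G_t^j$, so Lemma~\ref{lem:core} applies under $\E_t$. Let $m_t$ be
the corresponding mean sign.

Choose $u$ with $\scalar{g_t}{u}=A_t$, on the Euclidean unit sphere for \Vone{}
and in $\{-1,1\}^d$ for \Vtwo. Then $\scalar{G_t}{u\otimes u}$ equals
$r_t+\norm{h_t}_p$ or $dr_t+\norm{h_t}_1$, respectively, which is at most $B_t$
by the triangle inequality. Now~\eqref{eq:descent} and~\eqref{eq:key} give, for
every $\lambda\in\R$,
\begin{equation}\label{eq:chain}
  \frac{f(x_t)-\E_t[f(x_{t+1})]}{\gamma}+\frac{L_q\gamma d^{2/q}}{2}
  \;\geq\;\scalar{g_t}{m_t}\;\geq\;2\lambda A_t-\lambda^2B_t\enspace.
\end{equation}
Set $\lambda=A_t/B_t$, take expectations and average over $t$.
\end{proof}

The convergence rates need no further inequality. It is enough to keep $\lambda$
constant in~\eqref{eq:chain}. From now on, $\tau$ is uniform on $\{1,\dots,T\}$
and independent of the run.

\begin{corollary}\label{cor:noncvx}
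Under Assumption~\ref{ass:smooth}, suppose that $f\geq f_*$ and put
$R=\frac{f(x_1)-f_*}{T\gamma}+\frac{L_q\gamma d^{2/q}}{2}$. Then
\begin{equation*}
  \text{\Vone:}\quad(\E\norm{g_\tau})^2\leq R\,(2L_qD+\E\norm{g_\tau}_p)\enspace,
  \qquad
  \text{\Vtwo:}\quad\E\norm{g_\tau}_1\leq\frac{4R+2L_qdD}{3}\enspace.
\end{equation*}
\end{corollary}

\begin{proof}
Averaging~\eqref{eq:chain} gives $2\lambda\E[A_\tau]-\lambda^2\E[B_\tau]\leq R$.
Take $\lambda=\E[A_\tau]/\E[B_\tau]$ for \Vone{} and $\lambda=1/2$ for \Vtwo.
\end{proof}

For \Vone{} it follows that $\E\norm{g_\tau}_p\leq2L_qD$ or
$(\E\norm{g_\tau})^2/\E\norm{g_\tau}_p\leq2R$. For \Vtwo{} the bound is at most
$\max(2R,2L_qdD)$. These are the statements of~\cite[Corollary~1]{CS23}, because
the parameters $\gamma=d^{-1/q}\sqrt{2/(L_qT)}$ and $D=\mathsf{P}\sqrt{2/(L_qT)}$
used there, with $\mathsf{P}>0$, give
\begin{equation*}
  2R=d^{1/q}\big(f(x_1)-f_*+1\big)\sqrt{\frac{2L_q}{T}}\enspace,\qquad
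  2L_qD=2\mathsf{P}\sqrt{\frac{2L_q}{T}}\enspace.
\end{equation*}

\begin{remark}[On the constant]\label{rem:constant}
For \Vtwo{} the proof needs an upper bound only on the sum of the amplitudes.
Since $\norm{h_t-g_t}_1\leq d^{1/q}r_t$, the term $2L_qdD$ can be replaced by
$(d+d^{1/q})L_qD$ in Theorem~\ref{thm:main} and Corollary~\ref{cor:noncvx}. This
is strictly smaller when $q>1$ and $d>1$.
\end{remark}

\subsection{Smooth convex case}

For completeness we also recover~\cite[Theorem~3 and Corollary~2]{CS23}. The
proofs are in Appendix~\ref{app:proofs}. The proof of the theorem follows the
original one, and we claim no simplification for it.

\begin{theorem}\label{thm:cvx}
Under Assumption~\ref{ass:smooth}, suppose that $f$ is convex with a minimizer
$x_*$, and put $\delta_t=f(x_t)-f(x_*)$. Then, for \Vone{} and all $D,\gamma>0$,
\begin{equation*}
  \frac1T\sum_{t=1}^T\E\Big[\frac{\delta_t}{2L_qD+\sqrt{2L_q\delta_t}}\Big]
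  \leq S\triangleq\frac{\norm{x_1-x_*}^2}{2T\gamma}+\frac{\gamma d}{2}\enspace.
\end{equation*}
\end{theorem}

\begin{corollary}\label{cor:cvx}
In the setting of Theorem~\ref{thm:cvx}, we have
$\E\sqrt{\delta_\tau}\leq\sqrt{2L_q}\,(4S+D)/3$. In particular, if
$\gamma=\alpha/\sqrt{dT}$ and $D=\mathsf{P}/\sqrt T$ with $\alpha,\mathsf{P}>0$,
then
\begin{equation*}
  \E\sqrt{\delta_\tau}\leq\sqrt{\frac{2L_q}{T}}\,
  \max\Big(\mathsf{P},\ \sqrt d\,\Big(\frac{\norm{x_1-x_*}^2}{\alpha}+\alpha\Big)\Big)\enspace.
\end{equation*}
\end{corollary}

\subsection{On the reference point update}\label{sec:reference}

Algorithm~1 of~\cite{CS23} computes a candidate $x_t^+$ by the
rule~\eqref{eq:step} and tests whether $\norm{x_t^+-\tilde x_t}_q\leq D$. If the
test succeeds, it makes the step (the printed $x_{t+1}\gets x_t$ is evidently a
misprint for $x_{t+1}\gets x_t^+$). If the test fails, it moves the reference
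point to $x_t$ and does not define $x_{t+1}$. There are three natural ways to
write this second branch.
\begin{enumerate}
\item[(a)] Set $x_{t+1}=\tilde x_{t+1}=x_t^+$. Then~\eqref{eq:radius} holds, and
Theorem~\ref{thm:main} applies for all $D,\gamma>0$.
\item[(b)] Set $x_{t+1}=x_t^+$ and $\tilde x_{t+1}=x_t$. Then~\eqref{eq:radius}
holds, and Theorem~\ref{thm:main} applies, as soon as $D\geq\gamma d^{1/q}$. This
condition says that a single step fits inside the ball.
\item[(c)] Discard the candidate and set $x_{t+1}=\tilde x_{t+1}=x_t$. The
iterates then no longer follow~\eqref{eq:step}.
\end{enumerate}
No proof can cover (c), or (b) for every $D$, because the inequality is then
false.

\begin{example}
Let $d=n=1$, $f(x)=x$, $x_1=0$, $L_q=1/4$ and $\gamma=1$. The inequality of
Theorem~\ref{thm:main} fails under \textup{(c)} for $D=1$ and $T=2$. It fails
under \textup{(b)} for $D=10^{-3}$ and $T=3$.
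\end{example}

\begin{proof}
The two variants coincide, and the left side equals $1/(1+D/2)$. Almost surely
$x_2=-1$ and $\tilde x_2=0$.

Under (c) the candidate $-2$ is discarded, so $x_3\geq-1$. The right side is then
at most $\frac12+\frac18$, which is less than $\frac23$.

Under (b) the mean sign is $1$ at the reference point and $\frac45$ at distance
$1$ from it. With probability $\frac9{10}$ we get $(x_3,\tilde x_3)=(-2,-1)$, and
otherwise $x_3=\tilde x_3=0$. The right side is therefore
$\frac13\big(1+\frac45+\frac{41}{50}\big)+\frac18=\frac{599}{600}$, which is less
than $\frac{2000}{2001}$.
\end{proof}

\subsection{Connection with earlier proofs}\label{sec:connection}

From~\cite{CS23} we keep the descent inequality, the unbiasedness of the
randomized sign and the use of~\eqref{eq:radius} to control the amplitude. The
original proof goes on to divide by each $G_t^j$, to bound each denominator, and
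to derive one estimate per variant. For \Vtwo{} it applies Jensen's inequality
over the coordinates to the convex function $x^2/(x+b)$. To obtain the rates it
applies Jensen's inequality again, over time and randomness, to the jointly convex
function $x^2/(y+b)$. Here the square in Lemma~\ref{lem:core} replaces the
division, both convexity statements and both uses of Jensen's inequality. The one
line~\eqref{eq:chain} contains the two bounds of the theorem and the two rates. It
also covers zero amplitudes, which occur in \Vtwo{} when $x_t=\tilde x_t$ and a
partial derivative vanishes.

The device itself is classical: it is the textbook proof of the weighted
Cauchy--Schwarz inequality. That inequality serves a similar purpose in the
$\ell_1$ analyses of AdaGrad~\cite{JMM24,LPZ24}, and the view of the randomized
sign as a preconditioned gradient is made explicit in~\cite{YPL26}.

A short argument of another kind is available for signs without added
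noise~\cite{QLX23,JLZ26}. It rests on the bound
$\scalar{g}{\sign(z)}\geq\norm{g}_1-2\norm{z-g}_1$, which does not give
Theorem~\ref{thm:main}. Indeed, for $z=v+G\otimes U$ as in Lemma~\ref{lem:core},
we have $2\E\norm{z-g}_1\geq\norm{G}_1\geq\norm{g}_1$, so this lower bound never
has positive mean.

\section{Conclusion}

The non-convex guarantees for both variants of SignSVRG reduce to the descent
inequality, the unbiasedness of the randomized sign and one square. The argument
keeps the constants of~\cite{CS23}, slightly improves one of them, and applies to
every rule that keeps the reference point within distance $D$. It does not change
the order of the rates, and the method still requires knowledge of $L_q$.

\appendix
\section{Remaining proofs}\label{app:proofs}

Throughout this appendix, $C_t=2L_qD+\sqrt{2L_q\delta_t}$.

\begin{proof}[Proof of Theorem~\ref{thm:cvx}]
Choose $z$ with $\norm{z}_q=\norm{g_t}_p/L_q$ and
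$\scalar{g_t}{z}=-\norm{g_t}_p\norm{z}_q$. Since $f(x_t+z)\geq f(x_*)$,
inequality~\eqref{eq:descent} gives $\norm{g_t}_p^2\leq2L_q\delta_t$. For \Vone{}
all the amplitudes equal $G_t^1$, and the proof of Theorem~\ref{thm:main} shows
that $G_t^1\leq B_t$. Hence $G_t^1\leq C_t$. By Lemma~\ref{lem:core} and
convexity,
\begin{equation*}
  G_t^1\scalar{m_t}{x_t-x_*}=\scalar{g_t}{x_t-x_*}\geq\delta_t\geq0\enspace.
\end{equation*}
Thus $\scalar{m_t}{x_t-x_*}\geq\delta_t/C_t$. This also holds when $G_t^1=0$,
since then $v_t=m_t=0$ and $\delta_t=0$. Expanding the squared distance, we get
\begin{equation*}
  \E_t\norm{x_{t+1}-x_*}^2\leq\norm{x_t-x_*}^2-2\gamma\frac{\delta_t}{C_t}+\gamma^2d\enspace.
\end{equation*}
Take expectations, sum over $t$ and divide by $2T\gamma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cvx}]
Expanding $(\sqrt{\delta_t}-\lambda C_t)^2\geq0$ with $\lambda=1/\sqrt{8L_q}$
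gives
\begin{equation*}
  \frac{\delta_t}{C_t}\geq2\lambda\sqrt{\delta_t}-\lambda^2C_t
  =\frac34\sqrt{\frac{\delta_t}{2L_q}}-\frac D4\enspace.
\end{equation*}
Averaging and applying Theorem~\ref{thm:cvx} proves the first claim. The second
follows from $(4S+D)/3\leq\max(D,2S)$ by substituting $\gamma$ and $D$.
\end{proof}

\end{document}
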